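\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\title{Seeded graph matching for arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Score}{\mathcal{S}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{abstract}
We study seeded graph matching without a generative model. The two graphs and the true permutation are arbitrary, and each correspondence is revealed independently with probability $\delta$.

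We prove that an isomorphism between \emph{any} two isomorphic graphs can be found in polynomial time at the vanishing seed rate $\delta=\exp(-(\log n)^{c_0})$, even if the correct seeds are hidden among random guesses. For graphs that differ by arbitrary edge errors, and $\delta$ above an absolute constant smaller than one, we find in polynomial time a matching whose number of errors is within a polylogarithmic factor of that of the true permutation. The factor becomes $1+n^{-\alpha+o(1)}$ in the almost fully seeded regime $\delta=1-n^{-\alpha}$.

Conversely, below a positive absolute seed rate, even a small polynomial factor would give an algorithm for learning parity with noise. If that problem is hard, worst-case noisy matching therefore has a computational transition at a seed rate strictly between zero and one, whereas noiseless matching is easy at every fixed positive rate.
\end{abstract}

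\maketitle

\section{Introduction}

Graph matching asks for a bijection between the vertices of two networks that makes their edges agree as far as possible. It underlies the de-anonymization of social networks and the comparison of biological ones. Most guarantees for it assume that the networks come from a random graph model.

Much less is known for arbitrary graphs. Without noise the problem is graph isomorphism, for which Babai~\cite{Babai16} gave a quasipolynomial algorithm. Polynomial time is known for restricted classes, such as graphs of bounded degree~\cite{Luks82}, and for randomly perturbed graphs~\cite{AKM25}. With noise, Arora, Frieze, and Kaplan~\cite{AFK02} achieve additive error $\eps n^2$ in quasipolynomial time, and Dahan et al.~\cite{DGNN26} achieve it in polynomial time for graphs of bounded VC dimension. Any multiplicative guarantee must solve graph isomorphism as a special case. O'Donnell et al.~\cite{OWWZ14} showed that matching nearly isomorphic graphs is hard under Feige's random 3XOR hypothesis.

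\subsection{Seeded graph matching}

In applications some correspondences, called seeds, are often known. Their value in correlated Erd\H{o}s--R\'enyi graphs was quantified by Yartseva and Grossglauser~\cite{YG13}, Lyzinski, Fishkind, and Priebe~\cite{LFP14}, and Mossel and Xu~\cite{MX20}. Yu, Xu, and Lin~\cite{YXL21} treated seeds that are only partially correct. Fraiman and Nisenzon~\cite{FN26} studied correlated block models with $n^{1-\alpha}$ unrevealed vertices and identified the threshold for exact recovery. Their experiments suggest that a large seed set also makes very different real networks easy to match. This raises the question we address: are random seeds enough by themselves, with no assumption on the graphs?

Classical tools stop short of this, even without noise. At seed rate $\delta$, valence reduction in the manner of Zemlyachenko~\cite{ZKT85} leaves degrees of order $\delta^{-1}\log n$. The $n^{\operatorname{polylog} d}$ algorithm for degree $d$ of Grohe, Neuen, and Schweitzer~\cite{GNS18} then has a superpolynomial bound even for constant $\delta$. G\'al et al.~\cite{GHLP99} compute isomorphisms from partial ones, but they query an oracle repeatedly on instances of their choice. Random advice on worst-case instances has been studied for Max-Cut and other constraint satisfaction problems~\cite{CDGLP24,GMM25}.

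\subsection{Our contribution}

Let $\cost(\pi)$ be the number of vertex pairs on which the graphs disagree under $\pi$, and let $\pi^*$ be the true permutation. We prove three results.

\emph{Without noise, a vanishing seed rate suffices for every graph} (Theorem~\ref{th:iso}). An isomorphism can be found in time $n^{O(1)}\exp(\operatorname{polylog}(1/\delta))$. This is polynomial for $\delta\ge\exp(-(\log n)^{c_0})$, and at $\delta=1/n$ it has the form of Babai's bound. The algorithm computes all isomorphisms that extend the seeds, so it recovers $\pi^*$ whenever the data determine it. It also finds an isomorphism from seeds contaminated by random and adversarial mistakes. Polynomial time at $\delta=n^{-\eps}$ would put graph isomorphism in randomized polynomial time.

\emph{With arbitrary noise, a large constant seed rate suffices for every graph} (Theorem~\ref{th:noisy}). If $\delta\ge1-\rho_0$, for an absolute constant $\rho_0>0$, a polynomial-time algorithm achieves
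\[
\cost(\hat\pi)\le\cost(\pi^*)+(\log n)^{C}\cost_\U(\pi^*),
\]
where $\cost_\U$ counts only the errors that involve an unrevealed vertex. There is no additive term, and the errors may be chosen after the seeds. For a fixed instance and $\delta=1-n^{-\alpha}$, the ratio of the two costs is at most $1+n^{-\alpha+o(1)}$.

\emph{With noise, a small constant seed rate does not suffice} (Theorem~\ref{th:lower}). For $\delta\le\delta_0$, a ratio of $n^{\theta/5}$ would solve learning parity with noise in dimension $N$ at noise rate $N^{-\theta}$.

To our knowledge, neither polynomial-time isomorphism nor a multiplicative guarantee was known for all graphs at any fixed seed rate below one. Both algorithms use Babai's theorem on small subproblems. The new ingredients are two structure results, Lemmas~\ref{lem:structure} and~\ref{lem:shatter}, which show that the seeds leave only small subproblems.

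\section{Setup and Notation}

We identify a graph with its symmetric adjacency matrix. The input graphs $A,B$ on $[n]$ are simple. Auxiliary graphs may have loops, which count once in the degree. Logarithms are natural and $n$ is sufficiently large. We write $\N_F(u)$ for a neighborhood and put $\Delta_F(u,v)=\N_F(u)\mathbin{\triangle}\N_F(v)$. The \emph{spread} of a vertex set $P$ in $F$ is $\max_{u,v\in P}|\Delta_F(u,v)|$.

\begin{definition}[Seeded instance]
Fix arbitrary graphs $A,B$ and a bijection $\pi^*:[n]\to[n]$. Each vertex belongs to the \textbf{revealed set} $\R$ independently with probability $\delta$, and $\U=[n]\setminus\R$. The algorithm receives $A$, $B$, $\delta$ and $\pi^*|_\R$.

An \textbf{error} of a bijection $\pi$ is a pair $\{u,v\}$ with $A(u,v)\ne B(\pi u,\pi v)$. The number of errors is $\cost(\pi)$, and the number that meet $\U$ is $\cost_\U(\pi)$.
\end{definition}

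\begin{definition}[Unreliable seeds]\label{def:unreliable}
Let $\delta>\beta\ge0$ and $\nu\ge0$, with $\delta+\beta+\nu\le1$. A partial map $f$ on $[n]$ is generated by giving each vertex $r$ an independent type. With probability $\delta$ we have $f(r)=\pi^*(r)$. With probability $\nu$ the value $f(r)$ is independent and uniform. With probability $\beta$ it is chosen by an adversary who sees all random choices. Otherwise it is undefined. The algorithm receives $f$ and the \textbf{advantage} $\gamma=\delta-\beta$, but not the types. Ordinary seeds are the case $\beta=\nu=0$.
\end{definition}

\begin{definition}[Flips]
Let $\chi$ be a labeling of the vertices of a graph $F$. A \textbf{flip} of $F$ is a graph $F(u,v)\oplus\phi(\chi(u),\chi(v))$, where $\phi$ is a symmetric $0/1$ table. For label classes $P,Q$, let $\mu(P,Q)=1$ if more than half of the entries of $F$ in the \emph{cell} $P\times Q$ are ones, and $\mu(P,Q)=0$ otherwise. The \textbf{majority flip} uses $\phi=\mu$.

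The \textbf{center} of a vertex set is the $0/1$ vector that marks the vertices adjacent to more than half of it. Suppose that each label class $P$ is assigned a $0/1$ vector $z_P$ that is constant on every label class. The \textbf{centered flip} takes $\phi(P,Q)$ to be the majority of the three bits $z_P(Q)$, $z_Q(P)$ and $\mu(P,Q)$.
\end{definition}

Flipping two labeled graphs with the same table does not change the errors of a label-preserving bijection. A partition is \emph{equitable} if every cell has constant row sums. Color refinement computes the coarsest equitable refinement of a partition, by repeatedly splitting classes according to the numbers of neighbors in each class.

We use two standard facts. Both are presented in~\cite{Helfgott17}. Groups are given by generators, and cosets by a group and one element.

\begin{fact}[Babai~\cite{Babai16}]\label{fact:babai}
Given a permutation group on $m$ points and two strings indexed by these points, the coset of group elements carrying one string to the other can be computed in time $\mathsf T(m)=\exp(O((\log m)^{C_0}))$, where $C_0$ is an absolute constant.
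\end{fact}

\begin{fact}[Weisfeiler--Leman refinement]\label{fact:wl}
In polynomial time one can compute colorings $\kappa_A,\kappa_B$ of ordered vertex pairs that are preserved by every isomorphism from $A$ to $B$ and have the following property. The space $\W$ of real matrices that are constant on the color classes of $\kappa_A$ contains $I$, $\mathbf 1\mathbf 1^\top$ and $A$, and is closed under products and transposes.
\end{fact}

The space $\W$ is also closed under entrywise operations. We record three consequences.
\begin{enumerate}
\item[(W1)] If a graph $F$ lies in $\W$, its distance $d_F(u,v)$ is a function of $\kappa_A(u,v)$. This follows by considering the powers of $I+F$.
\item[(W2)] For $X\in\W$, the number of positions in which rows $u$ and $v$ differ is a function of $\kappa_A(u,v)$. It equals $n-\sum_a(X_aX_a^\top)(u,v)$, where $X_a$ marks the entries equal to $a$.
\item[(W3)] The color $\kappa_A(u,x)$ determines $\kappa_A(u,u)$, which determines the sum of row $u$ of every $X\in\W$. Both statements follow by multiplying on the right by $\mathbf 1\mathbf 1^\top$.
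\end{enumerate}

\begin{definition}[Learning parity with noise]
Fix $\theta\in(0,1)$. Let $H^0\in\FF^{N\times2N}$ be uniform, and let $e^0\in\FF^{2N}$ have independent entries equal to one with probability $N^{-\theta}$. The problem $\mathrm{LPN}_\theta$ is to recover $e^0$ from $(H^0,H^0e^0)$.
\end{definition}

This is the parity-check form of the problem with linearly many samples. It is conjectured to have no polynomial-time algorithm. The noise rate $N^{-1/2}$ is the one used by Alekhnovich~\cite{Alekhnovich03}.

\section{Description of the Algorithms}

Algorithm~\ref{alg:iso} treats isomorphic graphs. It uses an overlap score, as in~\cite{FN26}, with adjacency replaced by the colors of Fact~\ref{fact:wl}. Following Babai~\cite{Babai81}, define the distinguishing number
\[
D(u,v)=|\{x:\kappa_A(u,x)\ne\kappa_A(v,x)\}|.
\]
The scores separate the pairs for which $D$ is large. Group theory resolves the ambiguity that remains.

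\begin{algorithm}[ht]
\caption{Seeded graph isomorphism}
\label{alg:iso}
\begin{algorithmic}[1]
\STATE \textbf{Input:} isomorphic graphs $A,B$, seeds $f$, advantage $\gamma$.
\STATE Set $k=\lceil6\gamma^{-2}\log n\rceil$. If $k\ge n$, apply Fact~\ref{fact:babai} to the whole instance and stop.
\STATE \textbf{Cluster:} join $u,u'$ when $D(u,u')\le k$. Call the components \emph{clusters}, and label each vertex of $A$ by its cluster.
\STATE \textbf{Score:} set $\Score(u,v)=|\{r\in\operatorname{dom}f:\kappa_A(u,r)=\kappa_B(v,f(r))\}|$. Label each vertex $v$ of $B$ by the cluster of a maximizer of $\Score(\cdot,v)$.
\STATE \textbf{Flip:} run color refinement on both labeled graphs, naming the labels jointly, and take the majority flips $F,\widetilde F$.
\STATE \textbf{Return} the label-preserving isomorphisms $F\to\widetilde F$, using Lemma~\ref{lem:group}.
\end{algorithmic}
\end{algorithm}

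One wrong edge can change all the colors of Fact~\ref{fact:wl}, so noise requires another method. Algorithm~\ref{alg:decomp} uses local labels to flip $A$ into a graph with small components. It reduces the degrees over a sequence of scales and sets aside the rare vertices at which a reduction fails.

Let $t$ be a sufficiently large absolute integer, and put
\[
h=\lceil24\log n\rceil,\qquad k_i=t^{2^i},\qquad J=\min\{i:k_i\ge6h\},\qquad M=3k_J^{240}.
\]
Since $k_J\le(6h)^2$, the bound $M$ is polylogarithmic. Set $\rho_1=1/(2e^6t^9)$ and $\rho_0=\rho_1/4$. We need independent random sets $\R_*,\R_J,\dots,\R_1,\R_0$, where $\R_*$ has rate $1/2$, $\R_i$ has rate $k_i^{-1/4}$ for $i\ge1$, and $\R_0$ has rate $1-\rho_1$. A vertex misses all of them with probability at least $\rho_0$. When $\delta\ge1-\rho_0$ we can therefore generate them as subsets of $\R$, by an independent random choice at each seed. We call this \emph{splitting} $\R$.

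\begin{algorithm}[ht]
\caption{Decomposition of a seeded graph}
\label{alg:decomp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$ and the sets $\R_*,\R_J,\dots,\R_0$.
\STATE \textbf{Dense stage:} partition $V_J=[n]$ into \emph{blocks} according to $\N_A(u)\cap\R_*$. Let $z_P$ be the center of block $P$ in $A$. Let $\chi_J(u)$ record the block of $u$ and all bits $z_P(u)$. Let $F_J$ be the centered flip of $A$, each class using the center of its block.
\FOR{$i=J,\dots,1$}
\STATE \textbf{Group:} partition $V_i$ into \emph{groups} according to the \emph{signature} $\N_{F_i}(u)\cap\R_i$. Put $\ell_i=k_{i-1}/6$.
\STATE \textbf{Set aside:} let $X_i$ consist of the vertices with empty signature and $F_i$-degree above $\ell_i$, together with all groups with nonempty signature and spread above $\ell_i$ in $F_i$. Put $V_{i-1}=V_i\setminus X_i$.
\STATE \textbf{Relabel:} for each remaining group $P$, let $z_P$ be its center in $F_i$ if its signature is nonempty, and zero otherwise. Obtain $\chi_{i-1}$ from $\chi_i$ by appending, for $u\in V_i$, its signature, its $F_i$-degree, and all bits $z_P(u)$.
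\STATE \textbf{Flip:} let $F_{i-1}$ be the centered flip of $F_i[V_{i-1}]$ for the labeling $\chi_{i-1}$, each class using the vector of its group.
\ENDFOR
\STATE Let $G$ consist of the edges of $F_0$ and, for each $i\ge1$, the edges of $F_i$ that meet $X_i$. Delete from $G$ all edges that meet $\R_0$.
\STATE Obtain $\chi$ from $\chi_0$ by appending $\N_A(u)\cap\R_0$ and, if $u\in\R_0$, the name of $u$.
\STATE \textbf{Return} $\chi$ and $G$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:scales} shows that $F_i$ is a flip of $A[V_i]$ for the labeling $\chi_i$, and that $G$ is a flip of $A$ for $\chi$. Algorithm~\ref{alg:noisy} estimates these labelings on $B$ and applies the same tables there. Seeds in $B$ are named by their preimages. An estimated label that does not occur in $A$ is replaced by $\bot$, and a vertex labeled $\bot$ keeps that label.

\begin{algorithm}[ht]
\caption{Seeded graph matching under arbitrary noise}
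\label{alg:noisy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a seeded instance with $\delta\ge1-\rho_0$.
\STATE Change $B$ inside $\pi^*(\R)$ so that it agrees with $A[\R]$.
\STATE Split $\R$ and run Algorithm~\ref{alg:decomp}. If a component of $G$ has more than $M$ vertices, return any bijection.
\STATE \textbf{Linear assignment:} find a bijection $\sigma$ that minimizes
\[
\textstyle\sum_u\sum_{r\in\R_*}|A(u,r)-B(\sigma u,\pi^*r)|.
\]
Define $\widetilde\chi_J$ on $B$ as in the dense stage, with $\sigma(P)$ in place of each block $P$.
\FOR{$i=J,\dots,1$}
\STATE On the vertices whose labels $\widetilde\chi_i$ occur in $V_i$, flip $B$ with the table of $F_i$. Call the result $\widetilde F_i$.
\STATE \textbf{Prune:} while a vertex of $\widetilde F_i$ has degree above $k_i$, delete it and $k_i+1$ of its neighbors, and label them $\bot$.
\STATE Obtain $\widetilde\chi_{i-1}$ by appending the signatures, degrees and center bits in $\widetilde F_i$. For a group $P$ with nonempty signature, the bit at $v$ is one if more than $|P|/2$ neighbors of $v$ have that signature.
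\ENDFOR
\STATE Append the data for $\R_0$ to get $\widetilde\chi$. On the vertices not labeled $\bot$, flip $B$ with the table of $G$ to get $\widetilde G$. While possible, delete a connected set of $M+1$ vertices from $\widetilde G$.
\STATE \textbf{Match components:} for each isomorphism type of labeled component, match as many components of $G$ to components of $\widetilde G$ as possible, by label-preserving isomorphisms. Call this partial map $\pi_0$.
\STATE \textbf{Return} any extension $\hat\pi$ of $\pi_0$ with $\hat\pi(P)=\sigma(P)$ for every block $P$.
\end{algorithmic}
\end{algorithm}

\section{Proofs of the Main Results}

We prove the hardness result first, and then the guarantees for Algorithms~\ref{alg:iso} and~\ref{alg:noisy}. The three subsections are independent.

\subsection{Lower Bound: Hardness at a Small Seed Rate}

We encode a linear system by the gadgets of Cai, F\"urer, and Immerman~\cite{CFI92}, as in~\cite{OWWZ14}. The additional difficulty is that the reduction must produce seeds for a solution it does not know. We split each variable into random shares, an idea taken from leakage-resilient computation~\cite{ISW03,Ajtai11}.

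Let $H\in\FF^{N\times4N}$ be uniform, let $e\in\FF^{4N}$ have independent entries of mean $N^{-\theta}$, and put $s=He$. The system $\Sigma$ has variables $y_{j,i},w_{j,i}$ for $j\in[N]$ and $i\in[4N]$, and equations
\[
y_{1,i}=0,\qquad y_{j,i}+y_{j-1,i}=0\ \ (j\ge2),\qquad w_{j,i}+w_{j,i-1}+H_{ji}y_{j,i}=0,\qquad w_{j,4N}=s_j,
\]
with $w_{j,0}$ omitted. We call the equations $y_{1,i}=0$ \emph{soft}. The third kind of equation \emph{lists} $y_{j,i}$ even when $H_{ji}=0$. Each equation lists at most three variables, the first with coefficient one, and each variable is listed at most three times. The \emph{planted assignment} sets $y_{j,\cdot}=e$ and takes $w$ to be the partial sums. It violates exactly the soft equations with $e_i=1$.

\begin{lemma}\label{lem:decode}
Let $\omega=o(N/\log N)$. With probability $1-o(1)$, every assignment that violates at most $\omega$ equations of $\Sigma$ has $y_{j,\cdot}=e$ for more than half of the indices $j$.
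\end{lemma}

\begin{proof}
Condition on $e$. There are $2^{o(N)}$ choices for the set of violated equations, and each choice determines the array $y$ without reference to $H$. Fix a choice with $y_{j,\cdot}\ne e$ for at least $N/2$ indices. For at least $N/2-\omega$ of these, all equations involving $w_{j,\cdot}$ hold, so $H_{j,\cdot}(y_{j,\cdot}+e)=0$. These are independent events of probability $1/2$. A union bound completes the proof.
\end{proof}

Write an equation $E$ of $\Sigma$ as $L_E(x)=b_E$. The \emph{layered system} has \emph{shares} $x^1,\dots,x^N$ for each variable $x$, and \emph{masks} $r_E^1,\dots,r_E^{N-1}$ for each $E$. Its equations are
\[
(E,a):\qquad L_E(x^a)+r_E^{a-1}+r_E^a=b_E\mathbf 1_{a=1},\qquad a\in[N],
\]
with $r_E^0$ and $r_E^N$ omitted. Summing over $a$ recovers $E$ for the values $x=\sum_ax^a$. Hence an assignment with $\omega$ violations yields one for $\Sigma$ with at most $\omega$ violations.

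For each variable $x$, let $p_x^0$ be its planted value, let $p_x^N=0$, and let $p_x^1,\dots,p_x^{N-1}$ be independent uniform bits. Define an assignment $\zeta$ by
\[
x^a=p_x^{a-1}+p_x^a,\qquad r_E^a=L_E(p^a).
\]
It violates only the equations $(E,1)$ for which the planted assignment violates $E$.

We now build $A$ and $B$. A variable $z$ of the layered system has a \emph{gadget} with two vertices $(z,0),(z,1)$. An equation that lists $d\le5$ variables has a gadget with $2^{d-1}$ vertices, one for each assignment to all of its variables but the first. In $A$, complete this assignment to a solution of the homogeneous equation and join the vertex to the $d$ corresponding variable vertices. In $B$, do the same with the actual equation.

To fix the gadgets in place we use prefixes of a clique, as in~\cite{BGG26}. Number the gadgets $1,\dots,g$, where $g=O(N^3)$. In both graphs, add a clique on $2N(g+1)$ vertices and join all of gadget $j$ to its first $2Nj$ vertices. Then $n=O(N^4)$, and the vertex set does not depend on $(H,e)$. Let $\pi^*$ fix the clique and translate each gadget by the values of $\zeta$.

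\begin{lemma}\label{lem:gadget}
We have $\cost(\pi^*)\le32|e|$. A bijection of cost $\omega<N$ yields, in polynomial time, an assignment that violates at most $\omega$ equations of $\Sigma$.
\end{lemma}

\begin{proof}
An equation satisfied by $\zeta$ causes no error. A violated equation causes two errors at each of its at most $16$ vertices.

In both graphs, vertices of gadget $j$ have degree $2Nj+O(1)$, and clique vertices have degree at least $2N(g+1)-1$. A bijection of cost below $N$ therefore preserves every gadget. It translates the gadget of each variable $z$ by some bit $\zeta'(z)$. If it has no error between an equation gadget and the variable gadgets, then $\zeta'$ carries a homogeneous solution of that equation to an actual solution, and so satisfies it. Summing the shares of $\zeta'$ gives the required assignment.
\end{proof}

\begin{lemma}[Simulating the seeds]\label{lem:simulate}
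There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, the set $\R$ is \emph{good} with probability at least $0.9$, in the following sense. From $\R$ alone one can compute $I\subset[4N]$ with $|I|\le2N$ such that the conditional law of $\pi^*|_\R$ given $(\R,H,e)$ can be sampled in polynomial time from $\R$, $H$, $s$ and $e|_I$.
\end{lemma}

\begin{proof}
Call $(x,a)$, for $0\le a\le N$, a \emph{site in layer $a$}. The gadget of $x^a$ uses the sites $(x,a-1)$ and $(x,a)$. The gadget of $r_E^a$ uses $(x,a)$ for all $x$ listed in $E$. The gadget of $(E,a)$ uses $(x,a-1)$ and $(x,a)$ for these $x$. All three have \emph{height} $a$. Two gadgets touch if they share a site, and each gadget touches at most an absolute number $d_0$ of others.

A gadget is \emph{open} if it contains a seed. These events are independent and have probability at most $16\delta$. A gadget is \emph{wet} if it begins a chain of touching open gadgets that reaches a site in layer $0$. From height $a$, such a chain contains a path of at least $a$ distinct gadgets. Taking $\delta_0=1/(1600d_0)$, a gadget of height $a$ is wet with probability at most $100^{-a}$.

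Let $I$ be the set of $i$ for which some mask or equation gadget of the $i$th soft equation is wet. Then $\Prob{i\in I}\le2/99$, so $\Prob{|I|>2N}\le4/99$. With probability $1-o(1)$, no gadget of height $N$ is wet. We call $\R$ good when this holds and $|I|\le2N$.

Fix a good $\R$. Obtain $\bar p$ from $p$ by adding $p_x^0$ at every site $(x,a)$ that lies in layer $0$ or is used by a wet gadget. Then $\bar p$ vanishes in layers $0$ and $N$ and is uniform elsewhere, whatever $(H,e)$ is. An open gadget has all its sites shifted if it is wet, and none otherwise. The shares that determine $\pi^*$ on it therefore equal $\bar p_x^{a-1}+\bar p_x^a$. The masks equal $L_E(\bar p^a)$, plus $L_E(p^0)$ if the gadget is wet. In that case $L_E(p^0)$ is known: it is $b_E$ if $E$ is not soft, and otherwise it is $e_i$ for some $i\in I$. So it suffices to sample $\bar p$.
\end{proof}

\begin{theorem}\label{th:lower}
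Fix $\theta\in(0,1)$ and $\delta\le\delta_0$. Suppose that a randomized polynomial-time algorithm achieves
\[
\cost(\hat\pi)\le n^{\theta/5}\cost(\pi^*)
\]
with probability at least $1/2$ on every seeded instance of rate $\delta$. Then $\mathrm{LPN}_\theta$ can be solved in polynomial time with probability at least $1/4$.
\end{theorem}

\begin{proof}
First run the algorithm on the instance above, with $\R$ independent of $(H,e,p)$. With probability $1-o(1)$ we have $|e|\le8N^{1-\theta}$. Hence, with probability at least $1/2-o(1)$, the output has cost $O(N^{1-\theta/5})$, and Lemmas~\ref{lem:decode} and~\ref{lem:gadget} recover $e$ by a majority vote. With probability at least $0.4-o(1)$, this happens and $\R$ is good.

Now let $(H^0,H^0e^0)$ be a challenge. Sample $\R$, and give up unless it is good. Place the columns of $H^0$ in the first $2N$ positions outside $I$, and regard $e^0$ as the corresponding part of $e$. Sample the other columns of $H$ and the other entries of $e$ afresh. Conditional on $\R$, the pair $(H,e)$ has the required law, and we know $H$, $s$ and $e|_I$. By Lemma~\ref{lem:simulate} we can reproduce the first experiment exactly for every good $\R$. Recovering $e$ recovers $e^0$.
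\end{proof}

There is also a simple barrier without noise. Pad two $m$-vertex graphs with isolated vertices up to size $n=\lceil m^{2/\eps}\rceil$, and let $\pi^*$ fix the padding. At rate $n^{-\eps}$, the seeds miss the original vertices with probability at least $1-1/m$, so they can be simulated. A polynomial-time algorithm at this rate would thus decide graph isomorphism in randomized polynomial time.

\subsection{Upper Bound: Isomorphic Graphs}

Throughout this subsection $\pi^*$ is an isomorphism, and we write $\kappa=\kappa_A$. We first show that the scores identify the clusters.

\begin{lemma}\label{lem:scores}
With probability at least $1-1/n$, the scoring step gives $\pi^*(u)$ the label of $u$, for every $u$.
\end{lemma}

\begin{proof}
Fix $u,u'$ with $D=D(u,u')>k$, and put $v=\pi^*(u)$. Only the $D$ vertices $r$ with $\kappa(u,r)\ne\kappa(u',r)$ contribute to $\Score(u,v)-\Score(u',v)$. A correct seed contributes $1$. An adversarial seed contributes at least $-1$, and we replace its contribution by $-1$.

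Let $\lambda$ be the empirical distribution of the colors in row $u$. A uniform seed at $r$ contributes $\lambda(\kappa(u,r))-\lambda(\kappa(u',r))$ in expectation. By (W3), rows $u$ and $u'$ either have the same empirical distribution or share no color. In both cases these expectations have a nonnegative sum over $r$.

We thus have $D$ independent terms in $[-1,1]$ with total mean at least $\gamma D$. By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-\gamma^2D/2)\le n^{-3}$. After a union bound, every maximizer $u'$ of $\Score(\cdot,\pi^*(u))$ satisfies $D(u,u')\le k$, and so lies in the cluster of $u$.
\end{proof}

The next lemma is deterministic. It says that once the clusters are named, large classes occur only in small components.

\begin{lemma}[Small classes or small components]\label{lem:structure}
Let $k<n$ and $K=k^2$. Take the coarsest equitable refinement of the clusters of any graph $A$, and let $F$ be its majority flip. Every class that meets a component of $F$ with more than $K$ vertices is contained in that component and has at most $2K^4$ vertices.
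\end{lemma}

\begin{proof}
\emph{Step 1: $D\le K$ within a cluster.} By (W2), the graph $\{D\le k\}$ lies in $\W$. Let $u_0,\dots,u_d$ be a shortest path in it, with $d\ge1$. Each $u_j$ is at different distances from $u_0$ and $u_1$. By (W1), this gives $d+1\le D(u_0,u_1)\le k$. Since $D$ satisfies the triangle inequality, $D(u_0,u_d)\le K$. Also, by (W3), vertices with different diagonal colors have $D=n>k$. Hence $\kappa(u,u)$ is constant on each cluster.

\emph{Step 2: $F\in\W$.} The indicator matrix of the relation ``same cluster'' lies in $\W$ by (W1). If $E\in\W$ is the indicator matrix of a partition, a round of color refinement keeps $u,v$ together exactly when $E(u,v)=1$ and rows $u,v$ of $AE$ agree. By (W2) the new indicator matrix lies in $\W$. By induction, so does the matrix $E$ of the final partition. The entries of $EAE$ and $E\mathbf 1\mathbf 1^\top E$ are the numbers of ones in the cells and the sizes of the cells. Therefore $F\in\W$.

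By Step 1 and (W1), any two vertices $u,v$ of one class now satisfy
\begin{equation}\label{eq:rows}
|\Delta_F(u,v)|\le K,\qquad|\{x:d_F(u,x)\ne d_F(v,x)\}|\le K.
\end{equation}

\emph{Step 3: $F$ has maximum degree at most $K$.} Let $u$ lie in a class $P$. The cells of $F$ have constant row and column sums and density at most $1/2$, so every vertex is adjacent to at most half of $P$. The average of $|\N_F(u)\setminus\N_F(v)|$ over $v\in P$ is thus at least $\deg_F(u)/2$. Since $u$ and $v$ have equal degrees, each term is $|\Delta_F(u,v)|/2\le K/2$.

\emph{Step 4: a class is nearly equilateral.} If $u,v\in P$ lie in different components, then \eqref{eq:rows} shows that both components have at most $K$ vertices. We may therefore assume that $P$ lies in one component. By (W1) and (W3), the number $n_j$ of vertices of $P$ at distance $j$ from $x\in P$ does not depend on $x$. For independent uniform $u,v\in P$, the expected number of $x\in P$ with $d_F(u,x)\ne d_F(v,x)$ is
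\[
|P|\Bigl(1-\sum_j(n_j/|P|)^2\Bigr)\ge|P|-\max_jn_j.
\]
By \eqref{eq:rows} there is a distance $L$ with $n_L\ge|P|-K$. If $L=0$, then $|P|\le K+1$ and we are done.

\emph{Step 5: a nearly equilateral class is small.} Put $r=\lceil L/2\rceil-1$, so that $2r<L\le2r+2$. Fix $u\in P$. Every vertex within distance $r$ of $u$ is farther than $r$ from any $v\in P$ with $d_F(u,v)=L$. By \eqref{eq:rows}, the ball of radius $r$ about $u$ has at most $K$ vertices. By Step 3, the sphere of radius $L-r\le r+2$ has at most $K^3$ vertices.

Assign each $v\in P$ at distance $L$ from $u$ to a vertex of this sphere at distance $r$ from $v$. Vertices with the same image are at mutual distance less than $L$, so there are at most $K$ of them by Step 4. Hence $n_L\le K^4$ and $|P|\le K+K^4$.
\end{proof}

Such graphs can be handled by the tower-of-groups method of Babai~\cite{Babai79} and Furst, Hopcroft, and Luks~\cite{FHL80}, with Fact~\ref{fact:babai} used at each step.

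\begin{lemma}\label{lem:group}
Let $F,\widetilde F$ be isomorphic labeled graphs. Suppose that every class meeting a component with more than $b$ vertices lies in that component and has at most $b$ vertices. Then the coset of label-preserving isomorphisms can be computed in time $n^{O(1)}\mathsf T(b^2)$.
\end{lemma}

\begin{proof}
The components with at most $b$ vertices can be treated separately from the rest. Compare them in pairs by Fact~\ref{fact:babai}, viewing adjacency matrices as strings. This gives one isomorphism between their unions. The automorphism group of the union is generated by the automorphisms of the components and by swaps of isomorphic components.

The rest is a union of classes of size at most $b$. Start with the coset of all label-preserving bijections on it, and process the cells $P\times Q$ one at a time. The current group acts on $P\times Q$, which has at most $b^2$ points. Pull $\widetilde F$ back by the coset representative, and use Fact~\ref{fact:babai} to find the elements of the induced group that match the two adjacency strings on this cell. Take their preimage in the current group. The Schreier--Sims algorithm computes such preimages in polynomial time and keeps the number of generators polynomial; see \cite[Section~2.1]{Helfgott17}. After at most $n^2$ steps, the coset consists exactly of the isomorphisms.
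\end{proof}

\begin{theorem}\label{th:iso}
Let $\pi^*$ be an isomorphism between arbitrary graphs $A$ and $B$, and let the seeds have advantage $\gamma$ as in Definition~\ref{def:unreliable}. With probability at least $1-1/n$, Algorithm~\ref{alg:iso} finds an isomorphism in time
\[
n^{O(1)}\exp\bigl(O((\log(1/\gamma))^{C_0})\bigr).
\]
This is polynomial when $\gamma\ge\exp(-(\log n)^{c_0})$, where $c_0=1/C_0$.

For ordinary seeds, the coset of all isomorphisms that extend $\pi^*|_\R$ can be computed with the same time and probability bounds. In particular, $\pi^*$ is recovered whenever it is the only one.
\end{theorem}

\begin{proof}
Suppose that $k<n$ and that the event of Lemma~\ref{lem:scores} holds. Then $\pi^*$ preserves the cluster labels, and hence the refined labels. The two majority flips use the same table, so the label-preserving isomorphisms $F\to\widetilde F$ are exactly the label-preserving isomorphisms $A\to B$. By Lemmas~\ref{lem:structure} and~\ref{lem:group}, they are found in time $n^{O(1)}\mathsf T(4k^{16})$. This bound also covers the case $k\ge n$. It has the stated form because $\log k=O(\log(1/\gamma)+\log\log n)$.

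For ordinary seeds, the event in the proof of Lemma~\ref{lem:scores} says only that $\R$ contains a distinguishing vertex for every pair with $D>k$. On this event, every isomorphism that extends the seeds preserves the computed labels. Give each seed and its image a private label before the last step. This keeps the hypothesis of Lemma~\ref{lem:group}, and the output is the required coset.
\end{proof}

\subsection{Upper Bound: Arbitrary Noise}

We begin with the degree reduction used at every scale. It does not need an equitable partition, so the labels can be kept local.

\begin{lemma}\label{lem:flip}
If a set has spread at most $\ell$, each of its rows is within Hamming distance $2\ell$ of its center. If every row in each label class $P$ is within distance $g$ of $z_P$, then the centered flip has maximum degree at most $3g$.
\end{lemma}

\begin{proof}
Wherever a row differs from the center, it differs from at least half of the rows of the set. Averaging over these rows gives the first claim.

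Fix a class $P$. If $\phi(P,Q)\ne z_P(Q)$, then $\mu(P,Q)\ne z_P(Q)$, so at least half of the entries in $P\times Q$ differ from $z_P(Q)$. The rows of $P$ have at most $g|P|$ such entries in total. These classes $Q$ therefore contain at most $2g$ vertices, and each row of $P$ is within distance $3g$ of $\phi(P,\cdot)$.
\end{proof}

Let $\mathcal E$ be the event that
\begin{equation}\label{eq:dense}
|\Delta_A(u,v)|\le h\max\{1,|\Delta_A(u,v)\cap\R_*|\}\qquad\text{for all }u,v.
\end{equation}
A set of size $m>h$ has at most $m/4$ vertices in $\R_*$ with probability at most $e^{-m/8}\le n^{-3}$. Hence $\Prob{\mathcal E}\ge1-1/n$. We condition on $\R_*$ and assume $\mathcal E$ from now on. Let $Y_i$ consist of $X_i$ and its neighbors in $F_i$.

\begin{lemma}\label{lem:scales}
Algorithm~\ref{alg:decomp} has the following properties.
\begin{enumerate}
\item $F_i$ is a flip of $A[V_i]$ for $\chi_i$, and $G$ is a flip of $A$ for $\chi$.
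\item $F_i$ has maximum degree at most $k_i$.
\item The ends of an edge of $F_{i-1}$ are at distance at most $3$ in $F_i$.
\item Conditional on $\R_J,\dots,\R_{i+1}$, we have $\Prob{u\in Y_i}\le\exp(-k_i^{1/5})$. These events are independent for vertices at pairwise $F_i$-distance greater than $8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The labelings refine one another and determine membership in the sets $V_i$, so the first claim follows by induction. For $u,w\notin\R_0$ we have $G(u,w)=F_i(u,w)$, where $i$ is the least index with $u,w\in V_i$. For $u\in\R_0$ we have $G(u,w)=0$, and the labels determine $A(u,w)$. In both cases the labels determine $A(u,w)\oplus G(u,w)$.

(2) By \eqref{eq:dense}, blocks have spread at most $h$. Apply Lemma~\ref{lem:flip} with $g=2h$ in the dense stage, and with $g=2\ell_i$ in the loop.

(3) If the pair $u,w$ is flipped, then, up to symmetry, $z_P(w)=1$ for the group $P$ of $u$. This group has nonempty signature. So $w$ has a neighbor in $P$, which shares a neighbor with $u$.

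(4) Write $k=k_i$. If $u\in X_i$, then $\R_i$ misses a set of size greater than $\ell_i/2=\sqrt k/12$. This set is either $\N_{F_i}(u)$, or $\Delta_{F_i}(u,u')$ for one of the at most $k^2$ vertices $u'$ that share a neighbor with $u$. For large $t$,
\[
\Prob{u\in Y_i}\le(k+1)(k^2+1)\exp(-k^{1/4}/12)\le\exp(-k^{1/5}).
\]
The event $u\in X_i$ depends only on $\R_i$ within distance $3$ of $u$. The event $u\in Y_i$ therefore depends only on $\R_i$ within distance $4$.
\end{proof}

We next show that the vertices set aside cannot hold a large component together. The proof counts trees, in the spirit of Beck~\cite{Beck91} and of Aizenman and Newman~\cite{AN84}, but it has to control all scales at once.

\begin{lemma}[Small components]\label{lem:shatter}
With probability at least $1-2/n$, every component of $G$ has at most $M$ vertices.
\end{lemma}

\begin{proof}
An \emph{$l$-jump} is a pair of distinct vertices of $Y_l$ at $F_l$-distance at most $8$. Let $\Gamma$ be the loopless graph formed by the edges of $F_0$ and all jumps. It contains every edge of $G$ other than loops, so it suffices to bound the components of $\Gamma-\R_0$.

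For $0\le i\le J$, let $\Gamma_i$ consist of the $l$-jumps with $l>i$ and the pairs of distinct vertices of $V_i$ at $F_i$-distance at most $8\cdot3^i$. This graph is determined by $\R_J,\dots,\R_{i+1}$. By Lemma~\ref{lem:scales}, we have $\Gamma\subset\Gamma_i$ and
\begin{equation}\label{eq:degree}
\deg_{\Gamma_i}(v)\le k_i^{9\cdot3^i}\prod_{l>i:\ v\in Y_l}k_l^{9}.
\end{equation}

\emph{Bundles.} Put $q=\lceil\log n\rceil$ and $\Lambda=40\log k_J$. A \emph{bundle} in a graph is a sequence of between $1$ and $q$ vertex-disjoint directed paths, in which the first vertex of each later path has a designated neighbor on an earlier path. This neighbor is its \emph{parent}. The first vertex of the first path is the \emph{root}, and every other vertex has its predecessor as parent. For a bundle $T$ with $m$ vertices, write $s=m+q\Lambda$. Note that $m^q\le q!\,e^m\le e^s$. Call $T$ \emph{$i$-sparse} if
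\[
|T\cap Y_l|\le q+s/\log^2k_l\qquad\text{for all }l>i.
\]
We claim that the number of $i$-sparse bundles in $\Gamma_i$ with $m$ vertices is at most
\begin{equation}\label{eq:count}
\exp(9\cdot3^im\log k_i+5s).
\end{equation}

There are at most $2^mm^qn\le e^{3s}$ choices for the path lengths, the positions of the parents, and the root. Fix them, and generate the other vertices in order, each as a uniform neighbor of its parent. A given bundle is produced with probability $1/\Pi$, where $\Pi$ is the product, over its nonroot vertices, of the degree of the parent. Vertices of $Y_l$ occur as parents at most $|T\cap Y_l|+q$ times. For an $i$-sparse bundle, \eqref{eq:degree} gives
\[
\log\Pi\le9\cdot3^im\log k_i+\sum_{l>i}9\log k_l\Bigl(2q+\frac{s}{\log^2k_l}\Bigr)\le9\cdot3^im\log k_i+2s.
\]
Here we used $\sum_{l\le J}\log k_l\le2\log k_J$ and $\sum_{l\ge1}1/\log k_l=1/\log t\le1/9$. The probabilities sum to at most one, which proves \eqref{eq:count}.

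\emph{Separated exceptional vertices are rare.} For $i\ge1$, let $\mathcal B_i$ be the event that some $i$-sparse bundle in $\Gamma_i$ contains at least $s/(2\log^2k_i)$ vertices of $Y_i$ at pairwise $F_i$-distance greater than $8$. The family of these bundles is fixed before $\R_i$ is exposed. Each has at most $2^m$ vertex subsets, and $3^i\le\log^2k_i$. By \eqref{eq:count} and Lemma~\ref{lem:scales}(4), for large $t$,
\[
\Prob{\mathcal B_i}\le\sum_{m\ge1}\exp\Bigl(s\Bigl(9\log^3k_i+6-\frac{k_i^{1/5}}{2\log^2k_i}\Bigr)\Bigr)\le\sum_{m\ge1}e^{-s}\le n^{-40}.
\]

Call a bundle in $\Gamma$ \emph{taut} if its vertices, other than the first vertex of each path, induce a forest in $\Gamma$. If no $\mathcal B_i$ occurs, every taut bundle is $0$-sparse. Indeed, it is trivially $J$-sparse. Suppose that it is $i$-sparse. At least half of the vertices of $Y_i$ in its forest form an independent set of $\Gamma$, and these are at pairwise $F_i$-distance greater than $8$. So the forest has fewer than $s/\log^2k_i$ vertices in $Y_i$, and the bundle is $(i-1)$-sparse.

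\emph{The last seeds.} Let $\Xi$ be the sum of $e^s$ over the $0$-sparse bundles in $\Gamma_0$ that avoid $\R_0$. Since $\R_0$ is independent of the other sets, \eqref{eq:count} gives
\[
\mathbb E\,\Xi\le e^{6q\Lambda}\sum_{m\ge1}(e^6t^9\rho_1)^m=e^{6q\Lambda}.
\]
With probability at least $1-2/n$, no $\mathcal B_i$ occurs and $\Xi\le ne^{6q\Lambda}$.

On this event, let $\mathcal C$ be a component of $\Gamma-\R_0$. Every tuple $(x_1,\dots,x_q)\in\mathcal C^q$ is covered by a taut bundle in $\mathcal C$. To build one, start with $x_1$. For each $x_a$ not yet covered, add a shortest path in $\mathcal C$ from the covered set to $x_a$, omitting its vertex in the covered set. The new path has no chords, and only its first vertex has neighbors on earlier paths. A bundle covers at most $m^q\le e^s$ tuples, so
\[
|\mathcal C|^q\le\Xi\le ne^{6q\Lambda}.
\]
Therefore $|\mathcal C|\le e^{1+6\Lambda}\le M$.
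\end{proof}

The remaining analysis is deterministic. Rename the vertices of $B$ so that $\pi^*$ is the identity. From now on $B$ denotes the graph after it has been changed inside $\R$, so the identity has cost $c$, the original value of $\cost_\U(\pi^*)$. We show that each error corrupts only polylogarithmically many labels.

\begin{lemma}[Stability of the labels]\label{lem:labels}
There are a bijection $\tau$ and a set $W$ with $|W|\le24hk_J^{10}c$ such that:
\begin{enumerate}
\item $\tau(P)=\sigma(P)$ for every block $P$, and $\cost(\tau)\le9hc$;
\item every $v\notin W$ satisfies $\tau v=v$ and $\widetilde\chi(v)=\chi(v)$, and lies in no error of the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity has value at most $2c$ in the assignment problem. By the triangle inequality,
\[
\sum_u|\Delta_A(u,\sigma u)\cap\R_*|\le4c.
\]
In particular, $Z=\bigcup_P(\sigma(P)\setminus P)$ has at most $4c$ vertices. Let $\tau$ fix $P\cap\sigma(P)$ pointwise and map $P\setminus\sigma(P)$ onto $\sigma(P)\setminus P$, for each block $P$. It moves exactly the vertices of $Z$. For $v\in Z$, the vertices $\tau^{-1}v$ and $\sigma^{-1}v$ share a block, which is not the block of $v$. By \eqref{eq:dense},
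\[
|\Delta_A(\tau^{-1}v,v)|\le h+h\,|\Delta_A(\sigma^{-1}v,v)\cap\R_*|.
\]
Hence $\sum_u|\Delta_A(u,\tau u)|\le8hc$. Permuting first the rows of $A$ and then its columns shows that $A(u,w)\ne A(\tau u,\tau w)$ for at most $8hc$ unordered pairs. This proves (1).

Let $W_J$ consist of $Z$ and the ends of all errors of $\tau$ and of the identity. Then $|W_J|\le24hc$. If $v\notin W_J$, then $B(\tau u,v)=A(u,v)$ for every $u$, so $\widetilde\chi_J(v)=\chi_J(v)$.

Suppose that $\widetilde\chi_i=\chi_i$ outside a set $W_i\supset W_J$, and write $k=k_i$. Before pruning, $\widetilde F_i-W_i=F_i-W_i$, which has maximum degree at most $k$. Every deleted star therefore meets $W_i$. Adding the deleted vertices to $W_i$ gives a set $W_i'$ of size at most $(k+2)|W_i|$. After pruning, both graphs have maximum degree at most $k$, and they coincide outside $W_i'$.

The data appended at a vertex depend only on its ball of radius two. So $\widetilde\chi_{i-1}=\chi_{i-1}$ outside the set $W_{i-1}$ formed by $W_i'$ and the vertices within distance two of it in either graph. We have $|W_{i-1}|\le2k^3(k+2)|W_i|\le k^5|W_i|$. The data for $\R_0$ agree outside $W_J$. Since $\prod_{i=1}^Jk_i\le k_J^2$, we may take $W=W_0$.
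\end{proof}

\begin{theorem}\label{th:noisy}
There are absolute constants $\rho_0>0$ and $C$ with the following property. Let $A$ be any graph and let $\delta\ge1-\rho_0$. With probability at least $1-3/n$ over $\R$ and its splitting, simultaneously for all $B$ and $\pi^*$, Algorithm~\ref{alg:noisy} returns in polynomial time a bijection with
\[
\cost(\hat\pi)\le\cost(\pi^*)+(\log n)^C\cost_\U(\pi^*).
\]
If $B$ and $\pi^*$ are fixed in advance and $\delta=1-n^{-\alpha}$ for a constant $\alpha>0$, then $\cost(\hat\pi)\le(1+n^{-\alpha+o(1)})\cost(\pi^*)$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
The algorithm compares at most $n^2$ pairs of components, each in time $\mathsf T(M^2)=n^{o(1)}$. Its other steps take polynomial time. Assume $\mathcal E$ and the event of Lemma~\ref{lem:shatter}. Neither involves $B$ or $\pi^*$. Take $\tau$ and $W$ from Lemma~\ref{lem:labels}.

Before the last pruning, $\widetilde G-W=G-W$, so every deleted connected set meets $W$. Adding the deleted vertices to $W$ gives a set $W'$ with $|W'|\le(M+1)|W|$. Both graphs now have components of size at most $M$, and they coincide outside $W'$. Thus all but $2M|W'|$ vertices lie in labeled components common to the two graphs, and $\pi_0$ is undefined on at most $2M|W'|$ vertices.

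The map $\pi_0$ preserves labels and carries $G$ to $\widetilde G$ on its domain. It therefore has no error inside its domain. It also sends vertices of each block $P$ into $\sigma(P)$, so the extension $\hat\pi$ exists. Let
\[
S=\{u:\ u\notin\operatorname{dom}\pi_0\text{ or }\hat\pi u\in W\},\qquad|S|\le5M^2|W|.
\]
Every error of $\hat\pi$ meets $S$. The vertices of $S$ may have large degree, so we still have to bound their errors.

The permutation $\psi=\tau^{-1}\hat\pi$ preserves every block. If $x\notin S$, then $\psi x=\hat\pi x$ and $\chi(\psi x)=\widetilde\chi(\hat\pi x)=\chi(x)$. In particular $z_P(\psi x)=z_P(x)$ for every block $P$. If $\{u,x\}$ is an error of $\hat\pi$, then either $\{\psi u,\psi x\}$ is an error of $\tau$, or
\begin{equation}\label{eq:moved}
A(u,x)\ne A(\psi u,\psi x).
\end{equation}

Fix $u\in S$, in a block $P$. For $x\notin S$, \eqref{eq:moved} forces $A(u,x)\ne z_P(x)$ or $A(\psi u,\psi x)\ne z_P(\psi x)$. By Lemma~\ref{lem:flip}, there are at most $4h$ such $x$. For $u,x\in S$, \eqref{eq:moved} forces $x\in\Delta_A(u,\psi u)$ or $\psi u\in\Delta_A(x,\psi x)$. Since blocks have spread at most $h$, there are at most $2h|S|$ such pairs. Altogether,
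\[
\cost(\hat\pi)\le9hc+6h|S|\le(\log n)^Cc.
\]
Restoring the original edges of $B$ inside $\R$ adds at most the original $\cost(\pi^*)$. This proves the first claim.

For a fixed instance, $\mathbb E\cost_\U(\pi^*)\le2(1-\delta)\cost(\pi^*)$. The second claim follows from Markov's inequality, at the price of one more factor $\log n$.
\end{proof}

\section{Discussion}

The tractability of the almost fully seeded regime, proved for block models and observed on real networks in~\cite{FN26}, holds for every pair of graphs when quality is measured by the number of edge errors. This is the natural measure for arbitrary noisy graphs, since symmetries and near-symmetries can make $\pi^*$ itself unidentifiable. Our algorithms are theoretical: the constants have not been optimized, and the subroutine in Fact~\ref{fact:babai} is not practical.

Let $\delta_c$ be the infimum of the constant seed rates at which a polylogarithmic ratio is achievable in polynomial time on all instances. Seeds can be discarded, so this property is monotone in the rate. If $\mathrm{LPN}_\theta$ is hard for some $\theta\in(0,1)$, then Theorems~\ref{th:lower} and~\ref{th:noisy} give
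\[
0<\delta_0\le\delta_c\le1-\rho_0<1.
\]
By Theorem~\ref{th:iso}, the corresponding threshold for isomorphic graphs is zero. We have not determined $\delta_c$. We also do not know whether a constant ratio is achievable at some fixed seed rate below one, or whether the $\ell_1$ relaxation of~\cite{FN26} can be rounded to give a comparable worst-case guarantee.

\begin{thebibliography}{99}

\bibitem{AN84} M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 36, 1984.

\bibitem{Ajtai11} M.~Ajtai. Secure computation with information leaking to an adversary. In \emph{STOC}, 2011.

\bibitem{Alekhnovich03} M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem{AKM25} M.~Anastos, M.~Kwan, and B.~Moore. Smoothed analysis for graph isomorphism. In \emph{STOC}, 2025.

\bibitem{AFK02} S.~Arora, A.~Frieze, and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.}, 92, 2002.

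\bibitem{Babai79} L.~Babai. Monte-Carlo algorithms in graph isomorphism testing. Technical report, Universit\'e de Montr\'eal, 1979.

\bibitem{Babai81} L.~Babai. On the order of uniprimitive permutation groups. \emph{Ann. of Math.}, 113, 1981.

\bibitem{Babai16} L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{STOC}, 2016.

\bibitem{Beck91} J.~Beck. An algorithmic approach to the Lov\'asz local lemma. I. \emph{Random Structures Algorithms}, 2, 1991.

\bibitem{BGG26} J.~Breitung, T.~Gervens, and M.~Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

\bibitem{CFI92} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.

\bibitem{CDGLP24} V.~Cohen-Addad, T.~d'Orsi, A.~Gupta, E.~Lee, and D.~Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. In \emph{NeurIPS}, 2024.

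\bibitem{DGNN26} A.~Dahan, M.~Grohe, D.~Neuen, and T.~Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

\bibitem{FN26} N.~Fraiman and M.~Nisenzon. Exact recovery for seeded graph matching. arXiv:2602.06832, 2026.

\bibitem{FHL80} M.~Furst, J.~Hopcroft, and E.~Luks. Polynomial-time algorithms for permutation groups. In \emph{FOCS}, 1980.

\bibitem{GHLP99} A.~G\'al, S.~Halevi, R.~J. Lipton, and E.~Petrank. Computing from partial solutions. In \emph{CCC}, 1999.

\bibitem{GMM25} S.~Ghoshal, K.~Makarychev, and Y.~Makarychev. Constraint satisfaction problems with advice. In \emph{SODA}, 2025.

\bibitem{GNS18} M.~Grohe, D.~Neuen, and P.~Schweitzer. A faster isomorphism test for graphs of small degree. In \emph{FOCS}, 2018.

\bibitem{Helfgott17} H.~A. Helfgott. Graph isomorphisms in quasi-polynomial time. Translated by J.~Bajpai and D.~Dona. arXiv:1710.04574, 2017.

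\bibitem{ISW03} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: securing hardware against probing attacks. In \emph{CRYPTO}, 2003.

\bibitem{Luks82} E.~M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. \emph{J. Comput. System Sci.}, 25, 1982.

\bibitem{LFP14} V.~Lyzinski, D.~E. Fishkind, and C.~E. Priebe. Seeded graph matching for correlated Erd\H{o}s--R\'enyi graphs. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem{MX20} E.~Mossel and J.~Xu. Seeded graph matching via large neighborhood statistics. \emph{Random Structures Algorithms}, 57, 2020.

\bibitem{OWWZ14} R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{SODA}, 2014.

\bibitem{YG13} L.~Yartseva and M.~Grossglauser. On the performance of percolation graph matching. In \emph{COSN}, 2013.

\bibitem{YXL21} L.~Yu, J.~Xu, and X.~Lin. Graph matching with partially-correct seeds. \emph{J. Mach. Learn. Res.}, 22, 2021.

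\bibitem{ZKT85} V.~N. Zemlyachenko, N.~M. Korneenko, and R.~I. Tyshkevich. Graph isomorphism problem. \emph{J. Soviet Math.}, 29, 1985.

\end{thebibliography}

\end{document}
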